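\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{float,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\dist}{dist}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\GIC}{\mathrm{GIC}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{A Short Proof of Consistency\\ for Delete or Merge Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the delete or merge regressors (DMR) algorithm, which selects
continuous variables and partitions of factor levels in a linear model.
Maj-Ka\'nska, Pokarowski and Prochenka proved that it is consistent when the
number of parameters grows with the sample size. We give a short,
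self-contained proof of their theorem. The t-statistics and the information
criterion are both expressed through distances from one point to the candidate
models. On a single event, the triangle inequality separates all true models
from all false ones, and Markov's inequality shows that this event is likely.
No union bound over models and no chi-square tail estimate is needed. The same
argument gives an explicit bound on the selection error and allows the true
model to grow.
\end{abstract}

\tableofcontents

\section{Introduction}

A linear model with categorical predictors can be simplified in two ways: by
dropping a variable, or by giving several levels of a factor a common
coefficient. The second way produces very many candidates. For example, one
factor with ten levels has 115\,975 partitions. The delete or merge regressors
(DMR) algorithm of \citet{dmr} examines only ten of them. It builds a nested
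family of models by clustering with squared t-statistics as dissimilarities,
and minimizes a generalized information criterion (GIC) over this family.

The main theorem of \citet{dmr} says that this greedy search finds the smallest
true model with probability tending to one. Their proof treats three errors
separately: the family misses that model, GIC prefers a larger model, or GIC
prefers a smaller one. It rests on six lemmas, concerning projection matrices,
asymptotics of residual sums of squares, ordering of t-statistics and
clustering.

Related procedures have been analysed several times. For continuous predictors,
ordering by t-statistics followed by penalized selection was studied by
\citet{zl}. \citet{pm} proved exponential error bounds for it, again with one
bound for each kind of error. For factors, \citet{br} proposed a Lasso penalty
on differences of coefficients. \citet{glamer} proved consistency of merging
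Group Lasso estimates at a prescribed threshold. \citet{pdmr} combined the
Group Lasso with clustering and GIC, and bounded the probability of selecting
a proper submodel of the true model. Recently \citet{behdin} proved cluster
recovery for an estimator that penalizes the numbers of distinct and of nonzero
coefficients. These results concern other procedures and do not contain the
theorem on DMR.

In this article we prove that theorem by excluding all three errors at once.
We show that DMR is correct whenever one number, the penalty multiplied by an
estimate of the variance, lies above the squared error of the full least
squares fit and sufficiently far below the signal. This statement is
deterministic. Probability enters only afterwards, through two expectations.

The ingredients have known sources. Controlling all linear hypotheses by one
confidence ellipsoid is the idea of \citet{scheffe}, and \citet{aitkin} used
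simultaneous testing of this kind for subset selection. The closest argument
for partitions is Proposition~2 of \citet{glamer}, where the triangle
inequality turns a sup-norm error bound into a threshold for merging. We use
instead the Euclidean norm of the fitted values, in which one bound governs
both the merging and GIC. Recovery of well-separated groups by linkage methods
goes back at least to \citet{fvn}, and is the content of Lemma~6 of
\citet{dmr}; we prove the version we need.

Section~\ref{sec:models} fixes the notation and Section~\ref{sec:alg} recalls
the algorithm. The results are stated in Section~\ref{sec:asy}, and the two
proofs are compared in Section~\ref{sec:disc}. The new proof occupies the
Appendix.

\section{Feasible models}\label{sec:models}

We first recall the setting of \citet{dmr}, and then write the statistics used
by DMR as distances.

\subsection{Definitions}

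Let
\[
y=X\beta^*+\eps,\qquad \eps\sim\mathcal N(0,\sigma^2I_n),
\]
where $\sigma>0$ is fixed and $X$ is a nonrandom $n\times p$ matrix of rank
$p<n$. A vector $\beta\in\mathbb R^p$ consists of an intercept, coefficients
$\beta_{10},\dots,\beta_{p_00}$ of continuous variables, and coefficients
$\beta_{2k},\dots,\beta_{p_kk}$ of the levels of factor $k$, for
$k=1,\dots,l$. For the reference level of each factor we put $\beta_{1k}=0$.
The \emph{elementary constraints} are
\[
\beta_{j0}=0\quad(1\le j\le p_0)
\qquad\text{and}\qquad
\beta_{ik}=\beta_{jk}\quad(1\le i<j\le p_k,\ 1\le k\le l).
\]
A \emph{feasible model}, or simply a model, is a subspace
$M\subseteq\mathbb R^p$ defined by a set of elementary constraints. Its size is
$|M|=\dim M$. The intercept is never constrained, so $|M|\ge1$. The full model
is $F=\mathbb R^p$.

A constraint or a model is \emph{true} if $\beta^*$ satisfies it, and
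\emph{false} otherwise. Let $T$ be the model defined by all true elementary
constraints. Every true model contains $T$, so a true model other than $T$ has
size at least $|T|+1$. The strength of the signal is measured by
\[
\Delta_M=\min_{\beta\in M}\|X\beta^*-X\beta\|^2,\qquad
\Delta=\min\{\Delta_M: M\text{ is defined by one false constraint}\},
\]
with $\Delta=\infty$ if no constraint is false. Every false model has a false
constraint among those defining it, and so
\begin{equation}\label{eq:Delta}
\Delta_M\ge\Delta>0\quad\text{for every false }M.
\end{equation}

\noindent\textbf{Example 1.} Take a single factor with $p$ levels, each
observed $n/p$ times. Suppose that the level means take exactly two values,
which differ by $\delta$. Then $|T|=2$ and $\Delta=n\delta^2/(2p)$.

\subsection{Residual sums of squares and t-statistics as distances}

Let $\widehat\beta_M$ minimize $\|y-X\beta\|^2$ over $M$, and let $\RSS_M$ be
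the minimum. For a penalty $r>0$ put
\[
\GIC_M=n\log\RSS_M+r|M|.
\]
If $M$ is defined by one constraint $a^\top\beta=0$, its squared t-statistic is
\[
t_M^2=\frac{(a^\top\widehat\beta_F)^2}
{\widehat\sigma^2\,a^\top(X^\top X)^{-1}a},
\qquad\text{where }\widehat\sigma^2=\frac{\RSS_F}{n-p}.
\]
Write $X=QR$, where $Q$ has $p$ orthonormal columns and $R$ is invertible, and
set
\[
\eta=Q^\top\eps,\qquad z=Q^\top y=R\beta^*+\eta,\qquad \rho_M=\dist(z,RM),
\]
where $RM=\{R\beta:\beta\in M\}$. Note that
$\dist(R\beta^*,RM)=\sqrt{\Delta_M}$ and $\RSS_F=\|\eps\|^2-\|\eta\|^2$. We
need two classical identities.

\begin{proposition}\label{prop}
For every model, $\RSS_M=\RSS_F+\rho_M^2$. For a model defined by one
constraint, $t_M^2=\rho_M^2/\widehat\sigma^2$.
\end{proposition}

\begin{proof}
By Pythagoras' theorem, $\|y-X\beta\|^2=\RSS_F+\|z-R\beta\|^2$, which gives the
first identity. For the second, put $u=R^{-\top}a$. Then $RM=u^\perp$ and
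$\widehat\sigma^2t_M^2=(u^\top z)^2/\|u\|^2=\rho_M^2$.
\end{proof}

\section{The DMR algorithm}\label{sec:alg}

Algorithm~\ref{alg} describes DMR. We leave out the recursion by which
\citet{dmr} compute the residual sums of squares, since it affects only the
running time. Ties may be broken by any fixed rule.

\begin{algorithm}[H]
\caption{DMR \citep{dmr}}\label{alg}
\textbf{Input:} $y$, $X$, a penalty $r$ and a linkage $d$.
\begin{enumerate}
\item \textbf{t-statistics.} Compute the squared t-statistic of every
elementary constraint.
\item \textbf{Clustering.} For each factor $k$, let $d_{ij}$ be the squared
t-statistic of $\beta_{ik}=\beta_{jk}$. Starting from single levels, repeatedly
merge two clusters $A,B$ with the least $d(A,B)$, until one cluster remains. At
each merge record the constraint $\beta_{\min A,k}=\beta_{\min B,k}$, with
\emph{height} $d(A,B)$.
\item \textbf{Sorting.} Record also each constraint $\beta_{j0}=0$, with its
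squared t-statistic as height. Sort the $p-1$ recorded constraints by
increasing height, and let $M_m$ be the model defined by the first $m$ of them.
\item \textbf{Selection.} Let $\widehat T$ minimize GIC over the \emph{path}
$M_0,\dots,M_{p-1}$.
\end{enumerate}
\textbf{Output:} $\widehat T$.
\end{algorithm}

At every stage of step~2, the constraints recorded for a factor form a spanning
tree on each of its clusters. Hence they say exactly that the coefficients are
constant on each cluster. They are also linearly independent, so $|M_m|=p-m$.

We assume only that the linkage satisfies
\begin{equation}\label{eq:link}
\min_{i\in A,\,j\in B}d_{ij}\ \le\ d(A,B)\ \le\ \max_{i\in A,\,j\in B}d_{ij}.
\end{equation}
This covers single, complete and average linkage. In \citet{dmr},
$d(A\cup B,C)$ is a convex combination of the smaller and the larger of
$d(A,C)$ and $d(B,C)$. It lies between these two numbers, so \eqref{eq:link}
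follows by induction on the merges.

\section{Asymptotic properties of DMR}\label{sec:asy}

Now let $X$, $p=p_n$, $r=r_n$ and $\Delta$ depend on $n$, and write
$f_n\prec g_n$ for $f_n=o(g_n)$. The following is Theorem~1 of \citet{dmr}.

\begin{theorem}\label{thm:main}
Let $X$ have full rank, let the true model $T$ be fixed, and let the linkage
satisfy \eqref{eq:link}. Suppose that $p_n\prec r_n\prec\min(n,\Delta)$.
\begin{enumerate}
\item[(a)] We have $\PP(\widehat T=T)\to1$.
\item[(b)] If moreover $p$ is fixed and $n^{-1}X^\top X\to\Sigma>0$, then
\[
\sqrt n\,(\widehat\beta_{\widehat T}-\beta^*)\xrightarrow{\ d\ }
\mathcal N(0,\sigma^2\Sigma_T),\qquad
\Sigma_T=V(V^\top\Sigma V)^{-1}V^\top,
\]
where the columns of $V$ form any basis of $T$.
\end{enumerate}
\end{theorem}

The proof, given in Appendix~\ref{app}, shows that for every $n$
\begin{equation}\label{eq:bound}
\PP(\widehat T\ne T)\ \le\ \frac{2p}{r}+\frac{9\sigma^2|T|\,r}{\Delta}
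\qquad\text{whenever }|T|\,r\le n.
\end{equation}
Each of the assumptions $p\prec r$, $r\prec\Delta$ and $r\prec n$ corresponds
to one part of this statement. It also follows that (a) holds for a growing
true model, provided that $p\prec r$ and $|T|r\prec\min(n,\Delta)$.

\medskip
\noindent\textbf{Example 1 continued.} For $r=\sqrt n$ and $n\ge4$, the bound
\eqref{eq:bound} equals $(2+36\sigma^2/\delta^2)\,p/\sqrt n$. For fixed
$\delta$, DMR therefore recovers the two groups whenever the number of levels
is $o(\sqrt n)$.

\section{Discussion}\label{sec:disc}

The main saving concerns the residual sums of squares. \citet{dmr} study
$\RSS_T/\RSS_F$ in their Lemma~2. In their Lemma~3 they expand $\RSS_M-\RSS_T$
into a constant, a Gaussian term and two chi-square terms, estimate the random
terms for each false constraint, and use that the number of false constraints
is bounded. Their Lemmas~4 and~5 transfer the estimates to t-statistics. Here
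these four lemmas are replaced by the triangle inequality
(Lemma~\ref{lem:gap}) and two uses of Markov's inequality. Their Lemma~1, a
Schur complement computation, is replaced by the formula for the distance to a
hyperplane. Our clustering step is a shorter form of theirs, and the deduction
of (b) from (a) is the standard one, which they also use.

Normality is not essential for (a). Suppose that the errors are independent,
with a fixed common law of mean zero and variance $\sigma^2$. Then
$\EE\|\eta\|^2=p\sigma^2$, so $\|\eta\|^2/r\to0$ in probability, and the law of
large numbers gives $\RSS_F/n\to\sigma^2$ in probability. After division by
$r$, the three quantities in condition \eqref{eq:event} below tend to $0$,
$\sigma^2$ and $\infty$. The condition thus holds with probability tending to
one, and the rest of the proof is deterministic.

The bound \eqref{eq:bound} is not meant to be sharp. Controlling the whole
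vector $\eta$ suits the assumption $p\prec r$, but does not reach the penalties
of order $\log p$ that \citet{pm} treat for continuous predictors. We also
claim no priority for finite-sample bounds on DMR as such. As we recall, bounds
of this kind appear in the dissertation of \citet{thesis}, which we have not
been able to consult.

\appendix

\section{Proof of Theorem 1}\label{app}

Fix $n$, assume that $|T|r\le n$, and put $\tau=r\,\RSS_F/n$. The three lemmas
below are deterministic. They show that $\widehat T=T$ whenever
\begin{equation}\label{eq:event}
\|\eta\|^2\ <\ \tau\ \le\ \frac{\Delta}{9|T|}.
\end{equation}
Note that \eqref{eq:event} implies $\RSS_F>0$.

\subsection{Separation of true and false models}

\begin{lemma}\label{lem:gap}
Under \eqref{eq:event}, $\rho_M^2<\tau$ for every true model, and
$\rho_M^2>4|T|\tau$ for every false model.
\end{lemma}

\begin{proof}
Since $z=R\beta^*+\eta$, the triangle inequality gives
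\[
\bigl|\rho_M-\sqrt{\Delta_M}\bigr|\le\|\eta\|<\sqrt\tau\quad\text{for every }M.
\]
If $M$ is true, then $\Delta_M=0$. If $M$ is false, then
$\sqrt{\Delta_M}\ge3\sqrt{|T|\tau}$ by \eqref{eq:Delta} and \eqref{eq:event},
so $\rho_M>2\sqrt{|T|\tau}$.
\end{proof}

\subsection{The minimum of the information criterion}

\begin{lemma}\label{lem:gic}
Under \eqref{eq:event}, $T$ is the unique minimizer of GIC among all feasible
models.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop},
\[
G_M:=\GIC_M-n\log\RSS_F
=n\log\Bigl(1+\frac rn\cdot\frac{\rho_M^2}{\tau}\Bigr)+r|M|.
\]
Lemma~\ref{lem:gap} and $\log(1+x)\le x$ give $G_T<r(|T|+1)$. Every other model
has $G_M\ge r(|T|+1)$. For a true $M\ne T$ this holds because $|M|\ge|T|+1$.
For a false $M$, Lemma~\ref{lem:gap} and $|M|\ge1$ give
\[
G_M\ge n\log\bigl(1+4|T|r/n\bigr)+r\ge|T|r+r,
\]
since $\log(1+4x)\ge x$ on $[0,1]$ by concavity.
\end{proof}

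\subsection{The true model lies on the path}

\begin{lemma}\label{lem:path}
Under \eqref{eq:event}, $T$ is one of $M_0,\dots,M_{p-1}$.
\end{lemma}

\begin{proof}
Put $h=\tau/\widehat\sigma^2$. By Proposition~\ref{prop} and
Lemma~\ref{lem:gap}, the squared t-statistic is below $h$ for every true
constraint and above $h$ for every false one.

Fix a factor, and call the blocks of its true partition \emph{groups}. By
\eqref{eq:link}, $d(A,B)<h$ if $A$ and $B$ lie in one group, and $d(A,B)>h$ if
no group meets both. So, as long as the current partition is strictly finer
than the true one, a closest pair of clusters lies in one group and is merged
at a height below $h$. The clustering therefore reaches the true partition
using only heights below $h$. From then on all clusters are unions of groups,
so all later heights are above $h$.

For a continuous variable the height is the squared t-statistic itself. Thus
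the recorded constraints of height below $h$ define exactly $T$, and they come
first in the sorted list.
\end{proof}

\subsection{Probability of error and the limit law}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Lemmas~\ref{lem:gic} and~\ref{lem:path}, $\widehat T=T$ unless one of the
two inequalities in \eqref{eq:event} fails.

If the first fails, then
$\|\eps\|^2=\|\eta\|^2+n\tau/r\le(2n/r)\|\eta\|^2$, because $r\le n$. In an
orthonormal basis extending the columns of $Q$, the $n$ coordinates of $\eps$
are independent and identically distributed, and $\eta$ consists of $p$ of
them. By symmetry $\EE(\|\eta\|^2/\|\eps\|^2)=p/n$, so Markov's inequality
gives
\[
\PP\bigl(\|\eta\|^2\ge\tau\bigr)
\le\PP\Bigl(\frac{\|\eta\|^2}{\|\eps\|^2}\ge\frac r{2n}\Bigr)\le\frac{2p}r.
\]
For the second inequality, $\EE\tau\le(r/n)\,\EE\|\eps\|^2=r\sigma^2$, so
\[
\PP\Bigl(\tau>\frac{\Delta}{9|T|}\Bigr)\le\frac{9\sigma^2|T|\,r}{\Delta}.
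\]
This proves \eqref{eq:bound}. Under the assumptions of the theorem,
$|T|r_n\le n$ for large $n$, and both terms of \eqref{eq:bound} tend to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Since $\beta^*\in T$, least squares with the design matrix $XV$ gives
\[
\sqrt n\,(\widehat\beta_T-\beta^*)
=\sqrt n\,V(V^\top X^\top XV)^{-1}V^\top X^\top\eps.
\]
This vector is Gaussian, with mean zero and covariance
$\sigma^2V(n^{-1}V^\top X^\top XV)^{-1}V^\top\to\sigma^2\Sigma_T$. By (a), it
equals $\sqrt n\,(\widehat\beta_{\widehat T}-\beta^*)$ with probability tending
to one, so both converge in law to $\mathcal N(0,\sigma^2\Sigma_T)$.
\end{proof}

\end{document}
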